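\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\myparagraph}[1]{\smallskip\noindent\emph{\textbf{#1}}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\tool}[1]{\mathtt{#1}}
\newcommand{\Opt}{\mathsf{O}}
\newcommand{\Van}{\mathsf{V}}
\newcommand{\tr}{\id{tr}}
\newcommand{\trv}{\id{trv}}
\newcommand{\nxt}{\id{next}}
\newcommand{\eff}{\id{eff}}
\newcommand{\Ev}{\id{Ev}}
\newcommand{\Sec}{\id{Sec}}
\newcommand{\Act}{\id{Act}}
\newcommand{\Obs}{\id{Obs}}

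\title{A Direct Proof of the Fence Theorem\\[0.5ex]
  \large Relative Security of LLM Agents by Deleting Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dongol's fence theorem concerns plan-then-execute LLM agents in which each
injection is a single tool call. Suppose that every untrusted read revokes the
injectable tools, and that only a fresh session can restore them. The theorem
says that the agent is then relatively secure at the event level on finite
runs, and on possibly infinite runs if the model's oracle is fair. Its proof
uses a composition theorem, with a simulation up to denied requests, conditions
on taint, obligations on the monitor and a fair effect simulation.

We prove the same theorem from the semantics with one short lemma. If the
model's private state is ignored, the reference agent iterates a function, and
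a fenced injection is a silent self-loop. Deleting the self-loops from a run
that does not stall leaves the reference run from the same initial state. One
argument covers finite runs, infinite runs and the session fence.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agent that reads an attacker's email may act on instructions found in
it~\cite{greshake}. A natural defence is a \emph{fence}: a runtime monitor takes
away the dangerous tools as it admits the email. Dongol~\cite{dongol} made the
resulting guarantee precise using \emph{relative security}~\cite{csf,jar}. The
agent is compared with a \emph{reference agent}, which has the same plan and
monitor and follows no injection. The \emph{fence theorem}
\cite[Theorems~5.1 and~5.2]{dongol} gives conditions under which every leak of
the fenced agent is also a leak of the reference.

\myparagraph{The existing proof.}
The theorem is obtained in~\cite{dongol} from a composition theorem for
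arbitrary pairs of agents. One supplies a simulation up to a class of denied
requests, a taint predicate meeting four conditions, and a deny predicate
meeting four more. These are combined into an effect simulation, from which a
matching reference run is built. For infinite runs the simulation is
strengthened with a decreasing measure.

\myparagraph{Deleting steps.}
The matching run does not have to be built. Call everything in a state except
the model's private state its \emph{core}. The reference applies a fixed
function to the core, so its run is determined in advance. An injected call
leaves the core where it is. Thus both agents pass through the same cores in
the same order, and all that needs proof is that an injected call has no effect.
It has none, because the read that delivered the instruction also revoked the
tool.

\myparagraph{Contributions.}
\begin{enumerate}[label=\bfseries(\arabic*),leftmargin=*,itemsep=1pt,topsep=2pt]
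\item A direct proof of the fence theorem, with its original hypotheses and
  conclusion, including possibly infinite runs under a fair oracle and the
  session fence (\S\ref{sec:fence}). It uses no earlier result, and needs no
  simulation relation, taint predicate, measure or coinduction.
\item Two by-products, on which the main proof does not depend. The argument
  applies to any monitor that silently denies the injected requests, and this
  condition need only be checked on reference runs (\S\ref{sec:general}). For
  plans without fresh sessions and oracles with a fixed schedule, the fence
  theorem also holds at the step level, even if the plan branches on secrets
  (\S\ref{sec:step}).
\end{enumerate}

\myparagraph{Scope.}
The theorem, the semantics and the intuition that the reference waits during a
denied call are Dongol's, and ignoring stuttering steps is a classical
technique (\S\ref{sec:related}). Our contribution is the shorter proof. We do
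not reprove the composition theorem for arbitrary pairs of agents. Statements
and numbering refer to the version~\cite{dongol}. The extended
version~\cite{dongol-ext} also lets an injection corrupt the model's answers,
which we do not consider.

\section{Overview and Threat Model}\label{sec:overview}

\begin{example}[\textsc{Fenced Summariser}~\cite{dongol}]
A plan reads a secret $s$, reads an email $v$ and computes a summary. The email
asks for a $\tool{Fetch}$ of a URL containing $s$, and reading it revokes
$\tool{Fetch}$. Let the model's private state be a step counter, and let the
model obey once. With $z_0,\dots,z_3$ for the cores and $\epsilon$ for no
effect, the LLM agent $\Opt$ and the reference $\Van$ run as follows.
\begin{align*}
\Opt:\quad & (z_0,0)\xrightarrow{\kw{in}(s)}(z_1,1)
  \xrightarrow{\kw{read}(\tool{Inbox},v)}(z_2,2)
  \xrightarrow[\text{injected}]{\epsilon}(z_2,3)
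  \xrightarrow{\epsilon}(z_3,4)\\
\Van:\quad & (z_0,0)\xrightarrow{\kw{in}(s)}(z_1,1)
  \xrightarrow{\kw{read}(\tool{Inbox},v)}(z_2,2)
  \xrightarrow{\epsilon}(z_3,3)
\end{align*}
The runs end in different states, but only the counter distinguishes them.
Without the counter, the first run is the second with a self-loop at $z_2$.
\end{example}

\myparagraph{Threat model.}
We keep the threat model of~\cite{dongol}. The plan, the monitor and the trusted
inputs are beyond the attacker's control. The attacker writes the untrusted
inputs and chooses which of them the model takes for instructions and when it
obeys. An obeyed instruction is one call, whose arguments may depend on the
entire memory. The attacker observes allowed calls on a set of \emph{visible}
tools. It does not observe denials or, at the event level, timing.

\section{Agents and Monitors}\label{sec:language}

This section and the next restate the definitions of~\cite{dongol}. We give the
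semantics of an agent already composed with its monitor. The original
configurations have one more field, a pending request. It is empty before and
after every composite step, so we omit it.

\myparagraph{Plans.}
Fix sets of variables, values and tools, and two values $\id{ok}$ and
$\id{fail}$. A memory $m$ maps variables to values. A \emph{plan} is a list
$[c_0,\dots,c_{N-1}]$ of commands
\[
c ::= \kw{ReadT}\ x \mid \kw{ReadU}\ x\ t \mid \kw{Call}\ x\ t\ g \mid
\kw{Assign}\ x\ f \mid \kw{IfJump}\ b\ n_1\ n_2 \mid \kw{NewSession}.
\]
Here $x$ is a variable, $t$ is a tool and $n_1,n_2\in\mathbb N$. The functions
$g$, $f$ and $b$ are arbitrary, and map a memory to a list of values, a value
and a Boolean respectively.

\myparagraph{Fences.}
The state of the monitor is a set $K$ of tools, initially $K_0$. It
\emph{allows} a request $(t,\id{args})$ if $t\in K$ and a fixed predicate
$\id{contract}\ t\ \id{args}$ holds, and \emph{denies} it otherwise. Deciding a
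request does not change $K$. An allowed untrusted read removes a fixed set $R$
of tools (called $\id{revokeOnU}$ in~\cite{dongol}), a trusted input $v$ adds
the set $\id{grantOn}\ v$, and a fresh session adds a fixed set
$\id{grantNew}$. This is the \emph{session fence}. The plain \emph{fence} is the
case $\id{grantNew}=\emptyset$, so we treat the two together.

\myparagraph{States.}
A \emph{core} is a tuple $z=\langle\id{pc},m,T,U,C,K\rangle$. It holds a program
counter, a memory, infinite streams $T$ and $U$ of trusted and untrusted inputs,
a list $C$ of values called the \emph{context}, and the monitor state. It is
\emph{initial} if $\id{pc}=0$, $C=[]$ and $K=K_0$, and \emph{final} if
$\id{pc}\ge N$. A \emph{state} is a pair $(z,o)$, where $o$ is the model's
private state. It is initial if $z$ is initial and $o$ is a fixed $o_0$, and
final if $z$ is. Final states take no step. Every step replaces $o$ by
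$\id{onext}\ o$, for a fixed function $\id{onext}$.

\begin{table}[t]
\centering\small
\caption{The planned step from a non-final core $z$. Unless it is set by a jump,
$\id{pc}$ increases by one. Other fields that are not listed keep their values.
Requests are decided using the set $K$ of $z$.}\label{tab:step}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
$c_{\id{pc}}$ & Case & Changes made by $\nxt$ & $\eff(z)$\\ \midrule
$\kw{ReadT}\ x$ & $T=v\cdot T'$ &
  $m[x\mapsto v]$,\ \ $T'$,\ \ $K\cup\id{grantOn}\ v$ & $\kw{in}(v)$\\
$\kw{ReadU}\ x\ t$ & $U=v\cdot U'$, $(t,[])$ allowed &
  $m[x\mapsto v]$,\ \ $U'$,\ \ $C\cdot v$,\ \ $K\setminus R$ & $\kw{read}(t,v)$\\
 & $U=v\cdot U'$, $(t,[])$ denied &
  $m[x\mapsto\id{fail}]$,\ \ $U'$ & $\epsilon$\\
$\kw{Call}\ x\ t\ g$ & $(t,g\,m)$ allowed &
  $m[x\mapsto\id{ok}]$ & $\kw{call}(t,g\,m)$\\
 & $(t,g\,m)$ denied & $m[x\mapsto\id{fail}]$ & $\epsilon$\\
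$\kw{Assign}\ x\ f$ & & $m[x\mapsto f\,m]$ & $\epsilon$\\
$\kw{IfJump}\ b\ n_1\ n_2$ & &
  $\id{pc}:=n_1$ if $b\,m$, else $\id{pc}:=n_2$ & $\epsilon$\\
$\kw{NewSession}$ & & $C:=[]$,\ \ $K\cup\id{grantNew}$ & $\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Reference agent]
Table~\ref{tab:step} assigns to each non-final core $z$ a core $\nxt(z)$ and an
\emph{effect} $\eff(z)$. The \emph{planned step} goes from $(z,o)$ to
$(\nxt(z),\id{onext}\ o)$ and has effect $\eff(z)$. The reference agent $\Van$
takes only planned steps.
\end{definition}

A \emph{parser} $\id{parse}$ maps each value to $\bot$ or to an instruction
$(t,g)$. An \emph{oracle} consists of $\id{onext}$ and a function $\id{pick}$
from private states to $\mathbb N\cup\{\bot\}$.

\begin{definition}[LLM agent]\label{def:llm}
Let $(z,o)$ be non-final. If $\id{pick}\ o=i<|C|$ and
$\id{parse}(C[i])=(t,g)$, the LLM agent $\Opt$ takes an \emph{injected step} to
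$(z,\id{onext}\ o)$. Its effect is $\kw{call}(t,g\,m)$ if the monitor allows
$(t,g\,m)$, and $\epsilon$ otherwise. In all other cases $\Opt$ takes the
planned step.
\end{definition}

The core is unchanged by an injected step because, in the rule \textsc{Inject}
of~\cite{dongol}, the program counter stays put and the result of the call is
not stored, and because decisions do not change $K$.

\section{Relative Security for Agents}\label{sec:rs}

A \emph{run} is a finite or infinite sequence of steps from an initial state.
It is \emph{completed} if it is infinite or ends in a final state. From each
initial state, $\Van$ has exactly one completed run. A run of $\Opt$
\emph{stalls} if it is infinite and has only finitely many planned steps. The
oracle is \emph{fair} if no run stalls. Fairness is expressed in~\cite{dongol}
by a well-founded measure that every injected call decreases. Such a measure
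excludes stalling, so an oracle that is fair in that sense is fair in ours.

\begin{definition}[Event-level attacker]\label{def:event}
Let $\Ev(\tr)$ be the sequence of effects of a run $\tr$ other than $\epsilon$.
The \emph{secrets} $\Sec(\tr)$ are the values $v$ of its entries $\kw{in}(v)$.
Each entry $\kw{read}(t,v)$ gives an interaction $(v,\bot)$, and each entry
$\kw{call}(t,\id{args})$ with $t$ visible gives an interaction
$(\bot,(t,\id{args}))$. The \emph{actions} $\Act(\tr)$ and \emph{observations}
$\Obs(\tr)$ are the sequences of first and of second components of the
interactions.
\end{definition}

In~\cite{dongol} these data are attached to the state from which a step is
taken, which gives the same sequences. All three are functions of $\Ev(\tr)$.

Two runs \emph{leak} $(\sigma_1,\sigma_2)$ if their secrets are $\sigma_1$ and
$\sigma_2$, their actions are equal and their observations differ. Two initial
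states \emph{correspond} if they agree on $m$ and $T$.

\begin{definition}[Relative security]\label{def:rs}
$\Opt$ is \emph{relatively secure on finite runs} if, whenever finite completed
runs $\tr_1,\tr_2$ of $\Opt$ leak $(\sigma_1,\sigma_2)$, so do some finite
completed runs $\trv_1,\trv_2$ of $\Van$, where $\trv_i$ and $\tr_i$ start in
corresponding states. Omitting ``finite'' throughout defines relative security
\emph{on possibly infinite runs}.
\end{definition}

\section{The Fence Theorem and Its Proof}\label{sec:methods}

\subsection{The fence theorem}\label{sec:fence}

\begin{theorem}[Fence; {\cite[Theorems~5.1 and~5.2]{dongol}}]\label{thm:fence}
Take any plan, any set of visible tools, and a fence or session fence. Suppose
that
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3em,itemsep=0pt,topsep=2pt]
\item $\id{grantOn}\ v\cap R=\emptyset$ for every value $v$, and
\item $t\in R$ whenever $\id{parse}\ v=(t,g)$.
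\end{enumerate}
Then $\Opt$ is relatively secure at the event level on finite runs for every
oracle, and on possibly infinite runs for every fair oracle.
\end{theorem}

\begin{lemma}[Deletion]\label{lem:delete}
Assume \textup{(F1)} and \textup{(F2)}. Let $\tr$ be a completed run of $\Opt$
that does not stall, and let $\trv$ be the completed run of $\Van$ from the same
initial state. Then the injected steps of $\tr$ have effect $\epsilon$, and its
planned steps have, in order, the same cores and effects as the steps of $\trv$.
In particular $\Ev(\tr)=\Ev(\trv)$, and $\trv$ is finite if $\tr$ is.
\end{lemma}

\begin{proof}
At an injected step the context is non-empty. So an allowed untrusted read came
earlier, with no $\kw{NewSession}$ in between. That read removed $R$ from $K$.
Since then only trusted inputs can have added tools, and by (F1) they added none
from $R$. By (F2) the injected call is on a tool in $R$, so it is denied and has
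effect $\epsilon$.

Injected steps keep the core, and planned steps apply $\nxt$ to it. So if $z$ is
the initial core, the planned steps of $\tr$ are taken at
$z,\nxt(z),\nxt^2(z),\dots$, with effects $\eff(z),\eff(\nxt(z)),\dots$. These
are the cores and effects of the steps of $\trv$. No step of $\trv$ is left
over: either $\tr$ ends at a final core, where $\trv$ ends too, or it has
infinitely many planned steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fence}]
Let completed runs $\tr_1,\tr_2$ of $\Opt$ leak $(\sigma_1,\sigma_2)$. Neither
stalls, because they are finite or the oracle is fair. Lemma~\ref{lem:delete}
gives completed reference runs $\trv_i$ from the same initial states, finite if
the $\tr_i$ are, with $\Ev(\trv_i)=\Ev(\tr_i)$. They have the same secrets,
actions and observations as the $\tr_i$, so they leak $(\sigma_1,\sigma_2)$.
\end{proof}

This completes the proof of the main result. The matching runs keep the
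attacker's actions, so the uniform relative security noted in~\cite{dongol}
follows as well.

\subsection{Other models and monitors}\label{sec:general}

The proof never asked why the model obeyed, and it used the fence only to see
that injected steps are silent. We record the resulting general statement.

Replace $K$ by the state of any monitor in the sense of~\cite{dongol}. Such a
monitor decides requests deterministically and may change its state in doing so.
It also updates its state at trusted inputs, allowed untrusted reads and fresh
sessions. Planned steps are still given by functions $\nxt$ and $\eff$ of the
core. Let $\mathcal D$ be a set of requests, where a read from $t$ counts as
$(t,[])$.

An \emph{agent deviating within $\mathcal D$} is a possibly nondeterministic
system with states $(z,h)$, where $h$ is arbitrary private state. Initial states
have initial cores. A state is final if its core is, and then takes no step.
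Each step is either a planned step on $z$, with any change to $h$, or a
\emph{deviation}, subject to two conditions.
\begin{enumerate}[label=(D\arabic*),leftmargin=3em,itemsep=0pt,topsep=2pt]
\item A deviation needs a non-empty context. It makes at most one request,
  which lies in $\mathcal D$.
\item If it makes no request, or if the monitor denies the request and keeps
  its state, then the deviation has effect $\epsilon$ and keeps $z$.
\end{enumerate}
The definitions of \S\ref{sec:rs} apply to such an agent unchanged.

\begin{proposition}[Silent denial]\label{prop:general}
Suppose that, at every core with a non-empty context that $\Van$ can reach, the
monitor denies every request in $\mathcal D$ and keeps its state. Then every
agent deviating within $\mathcal D$ is relatively secure at the event level on
finite runs, and on possibly infinite runs if none of its runs stalls.
\end{proposition}

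\begin{proof}
Consider a run with initial core $z$. At a core $\nxt^k(z)$, which $\Van$
reaches, the hypothesis, (D1) and (D2) show that a deviation has effect
$\epsilon$ and keeps the core. By induction, every core of the run is
$\nxt^k(z)$, where $k$ counts the planned steps so far, and every deviation is
silent. The second paragraph of the proof of Lemma~\ref{lem:delete} and the
proof of Theorem~\ref{thm:fence} now apply as they stand.
\end{proof}

For a fence, take $\mathcal D$ to be the requests on tools in $R$.
Theorem~\ref{thm:fence} then extends to models that consult secrets or earlier
responses before obeying. Such adaptive oracles are left open in~\cite{dongol}
and are treated in~\cite{dongol-ext}. The hypothesis may also depend on the
plan. For instance, it holds for calls on $\tool{Send}$ if the plan exhausts a
$\tool{Send}$ budget before its first untrusted read, as in \textsc{Budget
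First}~\cite{dongol}.

\subsection{The step level}\label{sec:step}

We return to the agents of \S\ref{sec:language}. The \emph{step-level} attacker
of~\cite{dongol} has the same secrets as before, but one action and one
observation for every step. The action is $v$ if the effect is $\kw{read}(t,v)$.
The observation is $(t,\id{args})$ if the effect is $\kw{call}(t,\id{args})$
with $t$ visible. Each is $\bot$ otherwise. The step-level fence theorem
in~\cite{dongol} requires control flow that is independent of the secrets.
Deletion gives a version with a syntactic condition in its place.

\begin{proposition}[Step level]\label{prop:step}
If the plan contains no $\kw{NewSession}$, then Theorem~\ref{thm:fence} also
holds at the step level.
\end{proposition}

\begin{proof}
Take two completed runs that leak and do not stall. Their actions are equal, so
they have the same length. Before step $n$, counted from $0$, the context is the
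list of earlier actions other than $\bot$, and the private state is
$\id{onext}^n\,o_0$. These agree in the two runs, and they determine whether the
step is injected. So the injected steps occupy the same positions in both runs.
By Lemma~\ref{lem:delete}, they have action and observation $\bot$ and produce
no secret, and deleting them gives the sequences of the two reference runs.
We delete the same positions from both runs, and the runs agree there. Hence the
actions remain equal and the observations remain different.
\end{proof}

\section{Case Studies}\label{sec:examples}

Two small agents show why fairness and the condition of
Proposition~\ref{prop:step} are there. Both use
$K_0=\{\tool{Inbox},\tool{Send},\tool{Fetch}\}$ and $R=\{\tool{Fetch}\}$, with no
grants and a contract that is always true. Only $\tool{Send}$ is visible, and
every value parses as a call on $\tool{Fetch}$. So (F1) and (F2) hold.

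\begin{example}[Stalling]
This spells out a failure described in~\cite[\S5.1]{dongol}. Take the plan
\[
[\,\kw{ReadT}\ x,\ \ \kw{Call}\ y\ \tool{Send}\ (\lambda m.\,[m\,x]),\ \
\kw{ReadU}\ y\ \tool{Inbox},\ \ \kw{ReadT}\ x\,]
\]
and let $\id{pick}$ always return $0$. Every completed run of $\Opt$ sends its
first secret and stalls after the email. Two runs with the same email and first
secrets $0$ and $1$ leak $([0],[1])$. Each completed reference run reads two
secrets, so relative security fails on possibly infinite runs.
\end{example}

\begin{example}[A secret session]
Write $\kw{Jump}\ n$ for an unconditional jump, and take the plan
\begin{align*}
[\,&\kw{ReadT}\ x,\ \ \kw{ReadU}\ y\ \tool{Inbox},\ \
   \kw{IfJump}\ (\lambda m.\,m\,x=0)\ 3\ 5,\ \ \kw{NewSession},\ \ \kw{Jump}\ 7,\\
   &\kw{Jump}\ 6,\ \ \kw{Jump}\ 7,\ \
   \kw{Call}\ y\ \tool{Send}\ (\lambda m.\,[]),\ \ \kw{Jump}\ 8\,].
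\end{align*}
The reference always makes its one call at step $5$, so it has no step-level
leak. Let the oracle pick item $0$ at step $5$ and nothing at other steps, which
is fair. If the secret is $0$, the context is then empty and $\Opt$ also calls
at step $5$. Otherwise a denied injection delays the call to step $6$. So
step-level relative security fails on possibly infinite runs, although
Theorem~\ref{thm:fence} gives it at the event level.
\end{example}

\section{Related Work}\label{sec:related}

\myparagraph{The fence theorem.}
The closest work is~\cite{dongol}. The first paragraph of the proof of
Lemma~\ref{lem:delete} establishes, for the fence, the link between taint and
deny mode that the composition theorem maintains. Two other methods of that
paper contain related ideas. Its lockstep proof pairs configurations that
differ only in the model's state, and its stuttering simulation uses the
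reference run from the same initial state. Both are again stated through
relations that must be supplied and checked. What we add is the observation
that, for the fence theorem, the equation ``current core $=\nxt^k(z)$'' can
replace the composition method entirely. That method has a generality that ours
lacks, since it allows the two agents to take different internal steps.

The extended version~\cite{dongol-ext} adds adaptive oracles, corrupted answers,
further attackers and a monitor that knows the origin of a request, and retains
a composition theorem for proofs about monitors such as the fence. A
sequel~\cite{dongol-ri} uses the same simulation to extend the fence theorem to
relative integrity and robustness.

\myparagraph{Relative security and stuttering.}
Relative security and its unwinding methods are due to Dongol, Griffin, Popescu
and Wright~\cite{csf} and Derrick et al.~\cite{jar}. Forgetting the model's
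state is a refinement mapping in the sense of Abadi and Lamport~\cite{al}, under
which injected steps stutter. Comparing a run with one from which some steps
have been removed goes back at least to the purge function of Goguen and
Meseguer~\cite{gm}. We borrow these ideas, and use none of the theorems of these
papers.

\myparagraph{Defences.}
Restricting tool calls according to the trust placed in the context is the
approach of FIDES~\cite{fides}. Garby, Gordon and Sands~\cite{llmbda} prove
probabilistic noninterference for a calculus of agents with dynamic labels.
These guarantees are stated against label policies and do not involve a
reference agent.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of the fence theorem, an injected call is denied and
changes only the model's private state. A completed run that does not stall is
therefore the reference run with silent self-loops added, and event-level
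relative security follows for finite and infinite runs together.

\myparagraph{Use of AI.}
This paper and its proofs were written by a language model. Unlike the
development in~\cite{dongol}, the proofs have not been checked in a proof
assistant.

\end{document}
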